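# Re-estimating Hazard Models From Case Summaries and an Unlinked Covariate Distribution: Sharp Bounds for Identification and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk model is often moved to a new population by adjusting its baseline hazard to aggregate incidence data, with the hazard ratios held fixed. In this article, we ask when aggregate data can replace individual follow-up altogether. We assume that the target distribution of baseline records (risk factors, entry age and planned exit age) is known or can be sampled, and that outcomes are reported only as totals over cases. For the Cox model, these are the event counts by age and cause and the risk factor totals among the cases of each cause.

We prove that such summaries identify every log-linear model for cause-specific hazards, provided the model restricts each person's cumulative hazard during follow-up to at most $\pi$, a risk of 95.7%. The constant $\pi$ cannot be raised, even for a Cox model with one event type, one fixed covariate and delayed entry. For general event histories the threshold is 2.

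Below $\pi$, and under standard regularity conditions for the Cox model, we obtain asymptotically normal estimators of all coefficients, baseline hazards and absolute risks. We find their exact worst-case efficiency relative to the analysis of fully linked data. If no individual risk exceeds 10%, it is at least 89% when the baseline distribution is known, and at least 99.6% when the cohort's own unlinked baseline records are used.

## 1. INTRODUCTION

Screening and prevention decisions depend on absolute risks, and a model built in one cohort frequently misstates these risks in another. The remedy is to refit the model in the target population. This requires records that link each person's risk factors to their follow-up, and such records are often unavailable. Incidence curves and tables of case characteristics are much easier to obtain.

Combining incidence data with relative risks goes back to Gail et al. (1989). Zheng, Zheng and Hsu (2020) developed this idea for a target population described by summary statistics. Given the target survival curve $S(t)$, they solve
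$$
\mathrm E\exp\{-\Lambda_0(t)e^{\beta^TX}\}=S(t) \tag{1}
$$
for the baseline $\Lambda_0$, taking the expectation over a reweighted source sample. The hazard ratios are assumed equal in the two populations. The method is approximate when the competing hazard depends on $X$. In their application, its confidence intervals were about as narrow as those obtained from individual target data. This raises two general questions. Can the entire model be re-estimated from aggregate outcomes, and how much precision is lost?

Related methods address different problems. Constrained likelihood uses summaries to improve an individual-level analysis (Chatterjee et al., 2016). Recent recalibration and transfer methods for survival models use linked target data (Alberge et al., 2026; Wang et al., 2026). Case-cohort and supplemented-sample methods use the individual records of the cases (Prentice, 1986; Hu and Lawless, 1996). Sheng, Sun and Huang (2026) use target summaries to correct for covariate shift.

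For log-linear contingency tables, the fitted model is the unique one that reproduces the observed totals (Birch, 1963). Hazard models lack this structure, because the likelihood also depends on who remains at risk. One can let the model predict its own risk sets, as (1) does. But a higher early hazard then removes people who would have become cases later, so an increase in hazard can lower a case total. In general the resulting equations are not the gradient of a convex function.

In this article, we determine exactly when this depletion can destroy identification, given the distribution of baseline records.

- Case totals identify every log-linear hazard model in which individual cumulative hazards are at most $\pi$. This holds for any covariate distribution and any number of competing events, with delayed entry and external time-dependent covariates. Any larger bound admits a counterexample.
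- For recurrent events and multi-state processes, the corresponding threshold is 2.
- For regular Cox models below the threshold $\pi$, matching the totals gives root-$m$ estimators, where $m$ is the size of the target cohort. Their worst-case efficiency is an explicit function of the largest individual risk.

To our knowledge these thresholds and efficiency bounds are new. The proofs use the relation between hazard scores and density scores studied by Ritov and Wellner (1988) and Efron and Johnstone (1990). The basic inequality is of the type introduced by Opial (1960), and the efficiency bound is an operator cosine in the sense of Gustafson (1968).

Section 2 describes the models and the estimator. Section 3 gives the identification results and Section 4 the large sample results. Section 5 treats absolute risk and misspecification, and Section 6 discusses limitations. Conditions and proofs are in the Appendices.

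## 2. METHODS

### 2.1 Notation and Models

Each member of the target cohort has a baseline record $Z$ with distribution $P$. It contains an entry age $L$, a planned exit age $C$ with $0\le L\le C\le\tau$, and risk factors $X(t)\in\mathbb R^p$. The risk factors are fixed or follow an external path. Let $W(t)=I(L<t\le C)$. The components of $Z$ may be arbitrarily dependent.

Follow-up ends at $C$ or at the first of $K$ competing events. Unplanned loss to follow-up can be counted as one of these events. Let $N_k(t)$ indicate that event $k$ has been observed by age $t$. We consider cause-specific hazards
$$
\lambda_{k}^{\eta}(t\mid Z)=a_k(t,Z)\exp\{\eta_k(t,Z)\},\qquad \eta=(\eta_1,\dots,\eta_K)\in\mathcal V. \tag{2}
$$
Here $a_k\ge0$ is known and vanishes outside $(L,C]$, and $\mathcal V$ is any linear space of bounded measurable functions. The offset $a_k$ may be a source model of any form. Write
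$$
H_\eta(t\mid Z)=\sum_k\int_0^t\lambda_k^\eta(s\mid Z)\,ds,\qquad
\mathcal V_h=\{\eta\in\mathcal V:H_\eta(\tau\mid Z)\le h\ \text{a.s.}\}.
$$
In $\mathcal V_h$, each person's probability of any event during follow-up is at most $1-e^{-h}$.

For bounded $\phi=(\phi_1,\dots,\phi_K)$, define
$$
N(\phi)=\sum_k\int_0^\tau\phi_k(t,Z)\,dN_k(t),\qquad M_\eta(\phi)=\mathrm E_\eta N(\phi).
$$
We call $\{M_\eta(\phi):\phi\in\mathcal V\}$ the *case summaries*. Their sample versions are $\widehat M(\phi)=m^{-1}\sum_{i=1}^m N_i(\phi)$. These involve no risk sets and no unknown parameters, so they need to be released only once.

The main example is the cause-specific Cox model
$$
\lambda_k(t\mid Z)\,dt=W(t)e^{\beta_k^TX(t)}\,d\Lambda_k(t), \tag{3}
$$
for which $a_k=W$ and $\mathcal V$ consists of the functions $\phi_k=\theta_k(t)+b_k^TX(t)$. Its case summaries are
$$
\widehat F_k(t)=\frac1m\sum_iN_{ik}(t),\qquad \widehat G_k=\frac1m\sum_i\int_0^\tau X_i(t)\,dN_{ik}(t).
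$$

Two forms will be used throughout. The first is $\|\phi\|_\eta^2=\mathrm E_\eta N(\phi^2)$, the Fisher information of the linked data in direction $\phi$. The second is the derivative of the summaries,
$$
B_\eta(\phi,\psi)=\frac{d}{ds}M_{\eta+s\psi}(\phi)\Big|_{s=0}
=\mathrm E\sum_k\int_0^\tau\phi_k\Big(\psi_k-\sum_j\int_0^t\psi_j\lambda_j^\eta\,ds\Big)\lambda_k^\eta e^{-H_\eta}\,dt. \tag{4}
$$
The subtracted term represents depletion. We omit the subscript $\eta$ at the true value.

### 2.2 Proposed Estimation Methods

We choose the parameter so that predicted and observed case summaries agree. Predictions are averaged over a reference distribution $\widehat P$ of baseline records, obtained in one of two ways.

- **Design (a).** $\widehat P$ is the empirical distribution of an independent sample of size $n$ from $P$, with $m/n\to\rho<\infty$. We include $\widehat P=P$, with $\rho=0$.
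- **Design (b).** $\widehat P$ is the empirical distribution of the cohort's own records, without links to outcomes. This arises when a data custodian performs the linkage and releases only totals.

For model (3), let $\vartheta=(\beta,\Lambda)$ and
$$
H_\vartheta(t\mid Z)=\sum_k\int_{(0,t]}We^{\beta_k^TX}d\Lambda_k,\qquad
d_k(t;\vartheta)=W(t)\exp\{\beta_k^TX(t)-H_\vartheta(t-\mid Z)\}.
$$
Let $\widehat D_k^{(0)}(t;\vartheta)$ and $\widehat D_k^{(1)}(t;\vartheta)$ be the $\widehat P$-averages of $d_k(t;\vartheta)$ and $X(t)d_k(t;\vartheta)$. Matching the summaries gives
$$
\Lambda_k(t)=\int_{(0,t]}\frac{d\widehat F_k(s)}{\widehat D_k^{(0)}(s;\vartheta)}, \tag{5}
$$
$$
\widehat G_k=\int_0^\tau\frac{\widehat D_k^{(1)}(t;\vartheta)}{\widehat D_k^{(0)}(t;\vartheta)}\,d\widehat F_k(t). \tag{6}
$$
These are the Breslow and partial likelihood equations, with each at-risk indicator replaced by its predicted value. For fixed $\beta$, (5) is a forward recursion over event ages, similar to that of Chen, Jin and Ying (2002). It is the competing-risks counterpart of (1). Equation (6) then updates the hazard ratios.

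We call a solution *admissible* if $\beta$ lies in a given compact set $\mathcal B$ and $H_\vartheta(\tau\mid z)\le\pi$ for $\widehat P$-almost every $z$. This can be checked from the fit.

## 3. IDENTIFICATION

**Theorem 1.**

*(i) For every $P$, $K$, $a$ and $\mathcal V$, two elements of $\mathcal V_\pi$ with the same case summaries have the same cause-specific hazards, $P\otimes dt$-almost everywhere.*

*(ii) For every $h>\pi$, this fails on $\mathcal V_h$. A counterexample exists in model (3) with $K=1$, one time-constant covariate, delayed entry and a finitely supported $P$. In it, $\beta=0$ and some $\beta\ne0$ give different hazards and identical case summaries.*

Part (i) covers unspecified baselines, time-varying coefficients, additive corrections to a source model, and covariate-dependent competing events. The threshold is a worst case, and particular models need no restriction. For example, with one event, a common follow-up interval and fixed covariates, the equations at $t=\tau$ are monotone moment equations for a complementary log-log regression.

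Next we allow repeated events. Let $N=(N_1,\dots,N_K)$ be a multivariate counting process with intensities (2), where $a_k$ and $\eta_k$ may now be predictable functions of $Z$ and the history of $N$. This includes multi-state models. The summaries are again $\mathrm E_\eta N(\phi)$ for $\phi\in\mathcal V$. The set $\mathcal V_h$ now requires the total integrated intensity to be at most $h$ on every path.

**Theorem 2.** *In this setting, if $h<2$, the case summaries determine the law of $(Z,N)$ within $\mathcal V_h$, for every $P$, $a$ and $\mathcal V$. For every $h>2$, this fails for a proportional intensity model with one bounded history-dependent covariate.*

The rest of the article concerns the first-event setting of Section 2.

## 4. LARGE SAMPLE RESULTS

We now work in model (3), with true value $\vartheta_0=(\beta_0,\Lambda_0)$ and norm $|\vartheta|_\infty=|\beta|+\sup_t|\Lambda(t)|$. Conditions A1–A4 are listed in Appendix A. The last of them is $H(\tau\mid Z)\le h<\pi$.

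Consider a linear functional
$$
\chi(\vartheta)=c^T\beta+\sum_k\int\gamma_k\,d\Lambda_k,
$$
where each $\gamma_k$ has bounded variation. For a direction $\psi_k=\theta_k+b_k^TX$, write $\chi(\psi)=c^Tb+\sum_k\int\gamma_k\theta_k\,d\Lambda_{0k}$.

**Theorem 3.** *Assume A1–A4 and design (a) or (b). An admissible solution $\widehat\vartheta$ of (5)–(6) exists with probability tending to one, and any admissible solution satisfies $|\widehat\vartheta-\vartheta_0|_\infty=O_p(m^{-1/2})$.*

*For each $\chi$ there is $\phi_\chi\in\mathcal V$ such that $B(\phi_\chi,\psi)=\chi(\psi)$ for all $\psi\in\mathcal V$. The limit of $\sqrt m\,\chi(\widehat\vartheta-\vartheta_0)$ is normal with mean zero and variance*
$$
\sigma_a^2=\operatorname{var}N(\phi_\chi)+\rho\operatorname{var}\mathrm E\{N(\phi_\chi)\mid Z\}
\quad\text{or}\quad
\sigma_b^2=\mathrm E\operatorname{var}\{N(\phi_\chi)\mid Z\}
$$
*under designs (a) and (b), respectively.*

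The benchmark is the information bound for fully linked data,
$$
\sigma_F^2=\sup_{\psi\in\mathcal V,\ \|\psi\|>0}\chi(\psi)^2/\|\psi\|^2.
$$
It is attained by the partial likelihood and Breslow estimators (Andersen et al., 1993, Chapters VII and VIII).

For $0<h<\pi$, let $\xi_h\in(0,\pi/2)$ solve $2\xi\tan(\xi/2)=h$, and define
$$
e_a(h)=\cos^2\xi_h,\qquad
e_b(h)=1-\min_{\pi/2\le\xi<\pi}\left\{\frac{4\xi h}{(4\xi^2+h^2)\sin\xi}\right\}^2.
$$

**Theorem 4.** *Under A1–A4, for every $\chi$,*
$$
\sigma_F^2\ \ge\ \frac{e_a(h)}{1+\rho(1-e^{-h})}\,\sigma_a^2,\qquad \sigma_F^2\ \ge\ e_b(h)\,\sigma_b^2 .
$$
*For each $h\in(0,\pi)$, the first bound with $\rho=0$ and the second bound are each attained by the coefficient of a Cox model with one time-dependent covariate.*

The bounds do not depend on the number of covariates or causes. They depend on the effect sizes and on $P$ only through $h$. Table 1 evaluates them.

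**Table 1.** Exact worst-case asymptotic efficiency relative to fully linked data.

| Largest individual risk, $1-e^{-h}$ | 5% | 10% | 25% | 50% | 75% |
|---|---|---|---|---|---|
| Known $P$: $e_a(h)$ | 0.950 | 0.899 | 0.744 | 0.476 | 0.195 |
| Own unlinked records: $e_b(h)$ | 0.999 | 0.997 | 0.975 | 0.863 | 0.538 |

Taking $\xi=2$ gives $e_b(h)\ge1-0.303h^2$. Thus, under design (b), the cost of discarding the risk sets is of second order in the largest individual risk.

## 5. ABSOLUTE RISK ESTIMATION

For a person with record $z$, the absolute risk of event $k$ by age $t$ is
$$
F_k^\eta(t\mid z)=\int_0^t\lambda_k^\eta(s\mid z)e^{-H_\eta(s\mid z)}ds.
$$
Risk from age $t_0$ to $t_1$ corresponds to $(L,C]=(t_0,t_1]$. In model (3) we estimate the risk by $\int_{(0,t]}d_k(s;\widehat\vartheta)\,d\widehat\Lambda_k(s)$, evaluated at $z$. For a covariate path of bounded variation, Appendix E shows that the error is $\chi(\widehat\vartheta-\vartheta_0)+o_p(m^{-1/2})$ for some $\chi$. Theorems 3 and 4 therefore apply to each individual projection, including when the competing events depend on the risk factors.

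In practice the model may be wrong. The analyst may also have only an approximation $P^\dagger$ to $P$, such as a reweighted source distribution. The next result bounds the effect of both errors.

Let $\mathcal C$ be a nonempty compact convex subset of a $d$-dimensional space $\mathcal V$, and let $M^\dagger_\eta$ be the summaries computed under $P^\dagger$. Choose $\widehat\eta\in\mathcal C$ such that
$$
M^\dagger_{\widehat\eta}(\widehat\eta-\eta)\le\widehat M(\widehat\eta-\eta)\quad\text{for all }\eta\in\mathcal C. \tag{7}
$$
At an interior point this is exact matching. Juditsky and Nemirovski (2019) used such variational inequalities for generalized linear models.

**Theorem 5.** *Let the cohort members be independent and identically distributed, with hazards $a_ke^{\eta_{0k}}$, where $\eta_0$ need not belong to $\mathcal V$. Suppose that $\eta_0$ and all $\eta\in\mathcal C$ are bounded in absolute value by $R$ and have cumulative hazards at most $h<\pi$. Let $P^\dagger$ be fixed, with $e^{-R}\le\varrho=dP^\dagger/dP\le e^R$. Then (7) has a solution, and for every $m$,*
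$$
\mathrm E\int\sup_{k,t}\big|F_k^{\widehat\eta}(t\mid z)-F_k^{\eta_0}(t\mid z)\big|^2dP(z)
\le\frac{c_R}{e_a(h)}\left\{\inf_{\eta\in\mathcal C}\|\eta-\eta_0\|^2+\frac dm+\int(\varrho-1)^2dP\right\},
$$
*where $c_R$ depends only on $R$.*

## 6. DISCUSSION

Given the distribution of baseline records, recalibration need not assume that hazard ratios carry over to the target. Below the threshold $\pi$, adding the mean risk factors of each case group to the incidence curves determines the whole cause-specific Cox model. For uncommon outcomes, little precision is lost.

The main limitation is the need for $P$, which includes entry and planned exit ages. A few moments do not determine it. Theorem 5 bounds the resulting error but does not remove it.

Theorem 4 concerns the proposed estimator, and we do not claim that it is optimal among all functions of the summaries. We have not treated the endpoint $h=2$ in Theorem 2 or efficiency for repeated events. The results are theoretical, and no simulation or data analysis is reported.

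## Appendix A: Regularity Conditions

These conditions are used only for Theorems 3 and 4.

**A1.** The cohort members are independent and identically distributed under (3). The vector $\beta_0$ is interior to $\mathcal B$. Each $\Lambda_{0k}$ has a density bounded away from zero and infinity.

**A2.** The paths of $X$ are left-continuous, with supremum and total variation bounded by a constant. Also $\inf_{0<t\le\tau}\Pr(L<t\le C)>0$.

**A3.** If $\theta$ is deterministic and $W(t)\{\theta(t)+b^TX(t)\}=0$ holds $P\otimes dt$-almost everywhere, then $b=0$.

**A4.** At the true value, $H(\tau\mid Z)\le h<\pi$ almost surely.

## Appendix B: The Basic Inequalities

Let $v_\eta(\phi)=\mathrm E\operatorname{var}_\eta\{N(\phi)\mid Z\}$. A subscript $z$ denotes a quantity conditional on $Z=z$.

**Lemma 1.** *If $H_\eta(\tau\mid Z)\le h<\pi$ almost surely, then for every bounded $\phi$,*
$$
B_\eta(\phi,\phi)\ge e_a(h)^{1/2}\|\phi\|_\eta^2,\qquad
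B_\eta(\phi,\phi)\ge e_b(h)^{1/2}\|\phi\|_\eta\,v_\eta(\phi)^{1/2}.
$$
*When $K=1$, $\tau=h$ and the hazard is one, each inequality is an equality for some smooth nonzero function $\phi(t)$.*

*Proof.* **Step 1: a change of variables.** Fix $z$, drop $\eta$, and put $H_*=H(\tau\mid z)$. Let $\bar\phi=\sum_k\phi_k\lambda_k/\sum_k\lambda_k$, regarded as a function of $u=H(t\mid z)$. It is defined for almost every $u\in[0,H_*]$. Set
$$
\omega=\sum_k\int(\phi_k-\bar\phi)^2\lambda_ke^{-H}dt,\qquad
x(u)=e^{u/2}\int_u^{H_*}\bar\phi(s)e^{-s}ds .
$$
The function $x$ is Lipschitz, $x(H_*)=0$, and $\bar\phi e^{-u/2}=x/2-x'$. By (4) and Fubini's theorem,
$$
\|\phi\|_z^2=\omega+\int(x/2-x')^2,\qquad B_z(\phi,\phi)=\|\phi\|_z^2-\int(x/2-x')x .
$$
Moreover, $\mathrm E\{N(\phi)\mid z\}=x(0)$. Since there is at most one event, $N(\phi)^2=N(\phi^2)$. Put
$$
A_1=\omega+\int x'^2,\qquad A_2=\tfrac14\int x^2,\qquad A_3=\tfrac12x(0)^2.
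$$
Then
$$
B_z(\phi,\phi)=A_1-A_2,\qquad \|\phi\|_z^2=A_1+A_2+A_3,\qquad v_z(\phi)=A_1+A_2-A_3. \tag{8}
$$
These identities hold whatever the size of $H_*$.

**Step 2: a family of inequalities.** Extend $x$ by zero to $[0,h]$. For $0<\xi<\pi$, let $\nu=\xi/h$ and $q(u)=\nu\cot\{\nu(h-u)\}$. We have $q'=\nu^2+q^2$, and $q(u)x(u)^2\to0$ as $u\to h$. Integration by parts gives
$$
0\le\int_0^h(x'+qx)^2=\int_0^h x'^2-\nu^2\int_0^hx^2-\nu\cot\xi\;x(0)^2 .
$$
With $\kappa=2\xi/h$, this implies $A_1-\kappa^2A_2\ge\kappa\cot\xi\,A_3$. Multiplying by $2/(\kappa^2+1)$ yields
$$
A_1-A_2\ge r(\xi)(A_1+A_2)+s(\xi)A_3,\qquad r=\frac{\kappa^2-1}{\kappa^2+1},\quad s=\frac{2\kappa\cot\xi}{\kappa^2+1}. \tag{9}
$$
Equality holds when $\omega=0$ and $x=x_\xi=\sin\{\nu(h-u)\}$. In the unit-hazard model this corresponds to $\phi=e^{u/2}(x_\xi/2-x_\xi')$. Both (8) and (9) are linear in the $A_j$, so they remain valid after averaging over $Z$. From now on the $A_j$ denote these averages.

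**Step 3: the first inequality.** At $\xi=\xi_h$ we have $\kappa=\cot(\xi/2)$, so $r=s=\cos\xi_h$. The first inequality and its equality case follow.

**Step 4: the second inequality.** Direct calculation gives
$$
r^2-s^2=1-\left\{\frac{4\xi h}{(4\xi^2+h^2)\sin\xi}\right\}^2 .
$$
On $[\pi/2,\pi)$ we have $r>0$ and $r'>0$. At $\xi=\pi/2$, $s=0$, so $r^2-s^2$ is positive and strictly increasing there. It tends to $-\infty$ as $\xi\to\pi$. Hence its maximum $e_b(h)>0$ is attained at an interior point $\xi_*$, where $rr'=ss'$.

Take $\xi=\xi_*$ and put $A=A_1+A_2$. Since $A\ge A_3\ge0$ and $r>|s|$, we have $rA+sA_3\ge0$. Also,
$$
(rA+sA_3)^2=(r^2-s^2)(A^2-A_3^2)+(sA+rA_3)^2. \tag{10}
$$
By (8), $A^2-A_3^2=\|\phi\|^2v(\phi)$. Together with (9), this proves the second inequality.

For equality, fix $x=x_{\xi_*}$ and $\omega=0$. Inequality (9) holds for all $\xi$ and is an equality at $\xi_*$. Differentiating there gives $r'A+s'A_3=0$. Multiplying by $s$ and using $ss'=rr'$ gives $sA+rA_3=0$. Thus the last term of (10) vanishes. ∎

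## Appendix C: Proof of Theorem 1

**Part (i).** Let $\eta,\eta'\in\mathcal V_\pi$ have the same summaries. Put $\phi=\eta'-\eta\in\mathcal V$ and $\eta_s=\eta+s\phi$. Then
$$
0=M_{\eta'}(\phi)-M_\eta(\phi)=\int_0^1B_{\eta_s}(\phi,\phi)\,ds. \tag{11}
$$
A record $z$ at which the two sets of hazards agree for almost every $t$ contributes zero to (11). At any other $z$, the function
$$
s\mapsto H_{\eta_s}(\tau\mid z)=\sum_k\int\lambda_k^\eta e^{s\phi_k}dt
$$
is strictly convex. It is at most $\pi$ at both endpoints, so it is below $\pi$ on $(0,1)$. Lemma 1, applied conditionally on $z$, shows that this record contributes a strictly positive amount. Such records must therefore have probability zero.

**Part (ii).** Choose $\tau\in(\pi,h)$ and define
$$
Q(\psi)=\int_0^\tau e^{-u}\psi(u)\Big\{\psi(u)-\int_0^u\psi\Big\}du.
$$
This is $B_z(\psi,\psi)$ for a person with unit hazard on $(0,\tau]$. By (8), it is negative for the $\psi$ corresponding to $x=\cos\{\pi u/(2\tau)\}$. It is positive for $x=\sin(j\pi u/\tau)$ with $j$ a large integer.

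Since $Q$ is continuous on $L^2$, there are step functions $\psi^0,\psi^1$ on a common partition $I_j=(t_{j-1},t_j]$, $j=1,\dots,J$, with $Q(\psi^0)<0<Q(\psi^1)$. For $\alpha\in[0,1]$, let $\psi^\alpha=(1-\alpha)\psi^0+\alpha\psi^1$, with value $\psi_j^\alpha$ on $I_j$. The function $\psi^\alpha$ is never identically zero, because $\psi^0$ and $\psi^1$ are not proportional.

Let a fraction $\epsilon$ of the population have follow-up interval $(0,\tau]$ and $X=0$. For each $j$, let a fraction $(1-\epsilon)/J$ have follow-up interval $I_j$ and $X=-\psi_j^\alpha$. For $t\in I_j$, the probability of an event in $(t_{j-1},t]$ is
$$
\epsilon\big\{e^{-\Lambda(t_{j-1})}-e^{-\Lambda(t)}\big\}+\frac{1-\epsilon}J\Big(1-\exp\big[-e^{-\beta\psi_j^\alpha}\{\Lambda(t)-\Lambda(t_{j-1})\}\big]\Big).
$$
Require this to equal its value at $\beta=0$ and $\Lambda(t)=t$. Its derivative in $\Lambda(t)$ is positive. Apply the implicit function theorem on successive intervals. By compactness, for all small $|\beta|$ there is a solution with positive density $\lambda_\beta$. On the closure of each $I_j$, it is smooth in $(t,\beta,\epsilon,\alpha)$ for $\epsilon\in[0,1/2]$ and $\alpha\in[0,1]$.

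At $\epsilon=0$ the solution is $\lambda_\beta=e^{\beta\psi^\alpha}$. Hence, uniformly,
$$
\theta:=\partial_\beta\log\lambda_\beta\big|_{\beta=0}=\psi^\alpha+O(\epsilon).
$$

Let $\mu(\beta,\alpha)=\mathrm EN(X)$ along this solution, and put $\phi=X+\theta$. The incidence curve does not change with $\beta$, so $B(\theta,\phi)=0$. In the groups with short follow-up, $\phi=O(\epsilon)$. Therefore
$$
\partial_\beta\mu(0,\alpha)=B(X,\phi)=B(\phi,\phi)=\epsilon Q(\psi^\alpha)+O(\epsilon^2).
$$
Fix $\epsilon>0$ so small that this is negative at $\alpha=0$ and positive at $\alpha=1$. For small $\beta>0$, all cumulative hazards are below $h$, and $\mu(\beta,\alpha)-\mu(0,\alpha)$ changes sign as $\alpha$ runs over $[0,1]$. It therefore vanishes at some $\alpha$.

For that population, the two models have the same case summaries. On an interval with $\psi_j^\alpha\ne0$, the two groups at risk have equal hazards in one model and unequal hazards in the other. ∎

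## Appendix D: Proof of Theorem 2

Fix $\eta\in\mathcal V_h$ and a bounded predictable $\phi$. Let
$$
\Phi(t)=\sum_k\int_0^t\phi_k\lambda_k\,ds,\qquad U(t)=\sum_k\int_0^t\phi_k\,dN_k-\Phi(t).
$$
Then $U$ is a square-integrable martingale. The likelihood ratio of $\eta+s\phi$ to $\eta$ is
$$
\exp\Big\{sN(\phi)-\sum_k\int(e^{s\phi_k}-1)\lambda_k\,dt\Big\}
$$
(Andersen et al., 1993, Section II.7). The total count has all exponential moments because its compensator is bounded. We may therefore differentiate under the expectation:
$$
B(\phi,\phi):=\frac d{ds}M_{\eta+s\phi}(\phi)\Big|_{s=0}=\mathrm E\{N(\phi)U(\tau)\}=\|\phi\|^2+\mathrm E\int_0^\tau U\,d\Phi. \tag{12}
$$

Let $H$ be the total integrated intensity. Put $T_u=\inf\{t:H(t)>u\}\wedge\tau$ and $q=\sum_k\phi_k^2\lambda_k/\sum_k\lambda_k$. The function $y(u)=\mathrm EU(T_u)^2$ satisfies $y(0)=0$, $y(h)=\|\phi\|^2$ and
$$
y'(u)=\mathrm E\big[q(T_u)I\{u<H(\tau)\}\big]
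$$
almost everywhere. Since $|d\Phi|\le q^{1/2}dH$, two applications of the Cauchy–Schwarz inequality give
$$
\Big|\mathrm E\int U\,d\Phi\Big|\le\int_0^h(yy')^{1/2}du\le\Big(h\int_0^hyy'\Big)^{1/2}=(h/2)^{1/2}\|\phi\|^2 .
$$
Hence $B(\phi,\phi)\ge\{1-(h/2)^{1/2}\}\|\phi\|^2$. The set $\mathcal V_h$ is convex and its laws are mutually absolutely continuous. Thus (11) proves identification for $h<2$.

Now let $2<\tau<h$, and let $N$ be a unit-rate Poisson process. Put $y(t)=(\epsilon^2+t-\epsilon)^{1/2}$ for $t\ge\epsilon$. Define $\phi=1$ on $(0,\epsilon]$ and
$$
\phi(t)=-\{y'(t)/y(t)\}^{1/2}\,U(t-),\qquad t>\epsilon.
$$
This is a linear equation for $U$ with bounded coefficients, and its solution has $\mathrm EU(t)^2=y(t)$ for $t\ge\epsilon$. The right side of (12) equals $y(\tau)-(\tau-\epsilon)/\sqrt2$. This is negative for small $\epsilon$, because $\tau>2$.

That quadratic form is continuous in $L^2$. Truncating $\phi$ therefore gives a bounded predictable $\psi^0$ with $B(\psi^0,\psi^0)<0$. For $\psi^1=1$, the form equals $\tau>0$. Define $\psi^\alpha$ by interpolation as before; again it is never null.

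Let $Z$ be a symmetric random sign, and take the intensity $\exp\{\beta X(t)\}$ with $X=Z\psi^\alpha$. By symmetry, $\beta$ and $-\beta$ give the same law of $N$ and opposite values of $\mathrm EN(X)$. The derivative of $\mathrm EN(X)$ at $\beta=0$ is $B(\psi^\alpha,\psi^\alpha)$. So for small $\beta>0$, some $\alpha$ makes $\mathrm EN(X)=0$. The models with coefficients $\pm\beta$ then lie in $\mathcal V_h$ and have the same summaries, but they have different intensities. ∎

## Appendix E: Proof of Theorem 3

Let $D_k^{(j)}$ and $F_k$ be the population versions of $\widehat D_k^{(j)}$ and $\widehat F_k$. Define
$$
g_\vartheta(\phi)=\sum_k\int\phi_k\,d_k(t;\vartheta)\,d\Lambda_k(t),
$$
a function of $Z$. Equations (5)–(6) state that $\widehat M(\phi)=\widehat Pg_\vartheta(\phi)$ for all $\phi\in\mathcal V$.

**Step 1: uniform bounds.** By A2 there is $c_0>0$ such that $D_k^{(0)}(\cdot\,;\vartheta_0)\ge c_0$ and, with probability tending to one, $\widehat D_k^{(0)}\ge c_0$ at every parameter meeting the admissibility constraints. Let $\Theta$ consist of the parameters with $\beta\in\mathcal B$ and with each $\Lambda_k$ nondecreasing, right-continuous, zero at the origin and at most $1/c_0$. It contains $\vartheta_0$ and, on that event, every admissible solution.

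Integration by parts gives, uniformly on $\Theta$ and in $Z$,
$$
|H_\vartheta(t\mid Z)-H_{\vartheta'}(t\mid Z)|\lesssim|\beta-\beta'|+\sup_{s\le t}|\Lambda(s)-\Lambda'(s)|. \tag{13}
$$
The functions $d_k$ and $Xd_k$ have uniformly bounded variation in $t$.

These functions and $H_\vartheta$, indexed by $(t,\vartheta)$, also form bounded Donsker classes. To see this, write $W$ and $X$ as differences of bounded monotone processes, which form VC-subgraph classes. The Donsker property of bounded classes is preserved by Lipschitz combinations, convex hulls and uniform closures (van der Vaart and Wellner, 1996, Section 2.10). Finally, $H_\vartheta$ lies in a fixed multiple of the closed convex hull of zero and the functions $W(s)e^{\beta_k^TX(s)}$. Hence $\widehat D_k^{(j)}-D_k^{(j)}=O_p(m^{-1/2})$ uniformly, with asymptotic equicontinuity.

**Step 2: consistency.** Pass to a subsequence along which the uniform laws of large numbers hold almost surely. Admissible solutions satisfy $d\widehat\Lambda_k\le d\widehat F_k/c_0$, and $F_k$ is Lipschitz. By Helly's theorem, any sequence of them has a uniformly convergent subsequence. Call its limit $\vartheta$.

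By Step 1, $\vartheta$ solves the population versions of (5)–(6), and $\mathrm E\{H_\vartheta(\tau\mid Z)-\pi\}^+=0$. Its baseline densities $F_k'/D_k^{(0)}$ are bounded away from zero and infinity. It is therefore an element of $\mathcal V_\pi$ with the true summaries. Theorem 1 and A2–A3 give $\vartheta=\vartheta_0$.

**Step 3: linearization.** Let $\mathcal E$ be the Banach space of pairs $(b,\theta)$ with each $\theta_k$ of bounded variation on $(0,\tau]$. Identify such a pair with $\phi_k=\theta_k+b_k^TX$. Put
$$
\widetilde\phi(t)=e^{H(t)}\sum_j\int_t^\tau\phi_j\lambda_je^{-H}ds.
$$
For $\delta=(\dot\beta,\dot\Lambda)$, define
$$
B(\phi,\delta)=\sum_k\mathrm E\int(\phi_k-\widetilde\phi)\,d_k(t;\vartheta_0)\,\{d\dot\Lambda_k+\dot\beta_k^TX\,d\Lambda_{0k}\}. \tag{14}
$$
By Fubini's theorem, this agrees with (4) when $\delta$ corresponds to a direction in $\mathcal V$.

Let $\vartheta\in\Theta$ solve (5), and suppose that $\delta=\vartheta-\vartheta_0$ satisfies $|\delta|_\infty\le\epsilon_m\to0$. We claim that, uniformly over such $\vartheta$ and over the unit ball of $\mathcal E$,
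$$
\widehat Pg_\vartheta(\phi)-\widehat Pg_{\vartheta_0}(\phi)=B(\phi,\delta)+o_p(m^{-1/2}+|\delta|_\infty). \tag{15}
$$
Write $\widehat D_k^\phi=\theta_k\widehat D_k^{(0)}+b_k^T\widehat D_k^{(1)}$. The left side of (15) is
$$
\sum_k\int\{\widehat D_k^\phi(\vartheta)-\widehat D_k^\phi(\vartheta_0)\}\,d\Lambda_{0k}+\sum_k\int\widehat D_k^\phi(\vartheta)\,d\dot\Lambda_k .
$$
In the first sum, equicontinuity allows the hats to be removed at a cost of $o_p(m^{-1/2})$. Taylor expansion and integration by parts then linearize this sum with error $O(|\delta|_\infty^2)$.

In the second sum, replace $\widehat D_k^\phi(\vartheta)$ by $D_k^\phi(\vartheta_0)$. Their difference $f$ has bounded variation and tends uniformly to zero. By (5), the error is
$$
\int f\,d\dot\Lambda_k=\int\frac{f}{\widehat D_k^{(0)}(\vartheta)}\,d(\widehat F_k-F_k)+\int f\Big\{\frac1{\widehat D_k^{(0)}(\vartheta)}-\frac1{D_k^{(0)}(\vartheta_0)}\Big\}dF_k .
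$$
The first term is $o_p(m^{-1/2})$, by equicontinuity over functions of bounded variation. The second is $o_p(m^{-1/2}+|\delta|_\infty)$. Collecting the linear terms gives (15).

The same argument applies with $\widehat P$ replaced on the left of (15) by a point mass at $z$. Taking $\phi$ to be the indicator of cause $k$ and of $(0,t]$ gives the expansion of absolute risk used in Section 5.

**Step 4: inversion.** Formula (14) has the form
$$
B(\phi,\delta)=\dot\beta^TS_0\phi+\sum_k\int S_k\phi\;d\dot\Lambda_k,\qquad
S_k\phi(t)=\mathrm E\big[\{\phi_k(t)-\widetilde\phi(t)\}\,d_k(t;\vartheta_0)\big].
$$
The operator $S=(S_0,\dots,S_K)$ on $\mathcal E$ is the sum of three parts:

- the isomorphism $(b,\theta)\mapsto(b,(D_k^{(0)}\theta_k)_k)$;
- an operator of finite rank;
- the terms of $S_1,\dots,S_K$ involving $\widetilde\phi$.

The last part is compact. Indeed, the variation norm of $\widetilde\phi$ is at most a constant times $|b|+\sum_k\|\theta_k\|_{L^1}$, and bounded sets of $\mathcal E$ are relatively compact for this seminorm by Helly's theorem.

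If $S\phi=0$, then $B(\phi,\phi)=0$, so $\|\phi\|=0$ by Lemma 1. By A2–A3, $b=0$ and $\theta=0$ almost everywhere. Then $\widetilde\phi=0$, and $S_k\phi=0$ forces $\theta_k=0$ everywhere. By the Fredholm alternative, $S$ has a bounded inverse.

Set $\phi_\chi=S^{-1}(c,\gamma)$, so that $B(\phi_\chi,\delta)=\chi(\delta)$. Applying this to the coordinates of $\beta$ and to the functionals $\Lambda_k(t)$ gives
$$
|\delta|_\infty\lesssim\sup_{\|\phi\|_{\mathcal E}\le1}|B(\phi,\delta)|. \tag{16}
$$

**Step 5: existence.** For $|\beta-\beta_0|\le m^{-1/4}$, run the recursion (5) with its denominators truncated below at $c_0$. The result $\vartheta_\beta$ lies in $\Theta$ and is continuous in $\beta$. Step 1, (13) and Gronwall's inequality give $|\vartheta_\beta-\vartheta_0|_\infty=O_p(m^{-1/4})$, uniformly in $\beta$. By A4 and (13), with probability tending to one the fitted cumulative hazards are below $\pi$. The truncation is then inactive.

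Let $\phi^j$ be the function $\phi_\chi$ for the $j$th coordinate of $\beta$, and put $V_j(\beta)=\widehat M(\phi^j)-\widehat Pg_{\vartheta_\beta}(\phi^j)$. By (15), uniformly on the ball,
$$
V(\beta)=-(\beta-\beta_0)+o_p(m^{-1/4}).
$$
Brouwer's theorem, applied to $\beta\mapsto\beta+V(\beta)$, gives a zero of $V$ with probability tending to one.

The $b$-components of the $\phi^j$ are linearly independent. For if $\phi=\sum_jc_j\phi^j$ has $b=0$, then $B(\phi,\phi)=c^Tb=0$. Hence $\|\phi\|=0$, so $B(\phi,\cdot)$ vanishes on $\mathcal V$ and $c=0$. Consequently (5) and $V(\beta)=0$ together imply (6).

**Step 6: the limit distribution.** For an admissible solution, Step 2 and (15) give
$$
B(\phi,\widehat\vartheta-\vartheta_0)=\widehat M(\phi)-\widehat Pg_{\vartheta_0}(\phi)+o_p(m^{-1/2}+|\widehat\vartheta-\vartheta_0|_\infty),
$$
uniformly on the unit ball of $\mathcal E$. The difference $\widehat M(\phi)-\widehat Pg_{\vartheta_0}(\phi)$ is uniformly $O_p(m^{-1/2})$, so (16) gives the stated rate. Now take $\phi=\phi_\chi$ and note that $g_{\vartheta_0}(\phi)=\mathrm E\{N(\phi)\mid Z\}$. The central limit theorem gives the two variances. ∎

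## Appendix F: Proofs of Theorems 4 and 5

**Theorem 4.** Let $\phi=\phi_\chi$. If $\|\phi\|=0$, then $\sigma_a=\sigma_b=0$ and there is nothing to prove. Otherwise,
$$
\sigma_F^2\ge\frac{\chi(\phi)^2}{\|\phi\|^2}=\frac{B(\phi,\phi)^2}{\|\phi\|^2}.
$$
By Lemma 1, the right side is at least $e_b(h)v(\phi)=e_b(h)\sigma_b^2$. It is also at least $e_a(h)\|\phi\|^2$.

The Cauchy–Schwarz inequality gives $[\mathrm E\{N(\phi)\mid z\}]^2\le(1-e^{-h})\|\phi\|_z^2$. Hence $\sigma_a^2\le\{1+\rho(1-e^{-h})\}\|\phi\|^2$. This proves both bounds.

For equality, take $K=1$, $(L,C]=(0,h]$, $\Lambda_0(t)=t$ and $\beta_0=0$. Let $X(t)=\varepsilon\psi(t)$, where $\varepsilon$ is a symmetric random sign and $\psi$ is the relevant extremal function in Lemma 1. Conditions A1–A4 hold.

By symmetry, $\mathrm EN(X)=0$, and $X$ is orthogonal to every function of time, both for $B$ and for the information inner product. For $\chi=\beta$, we therefore have $\phi_\chi=X/B(X,X)$. When $\rho=0$,
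$$
\sigma_F^2=\frac1{\|X\|^2},\qquad \sigma_a^2=\frac{\|X\|^2}{B(X,X)^2},\qquad \sigma_b^2=\frac{v(X)}{B(X,X)^2}.
$$
The equality cases of Lemma 1 complete the proof. ∎

**Theorem 5.** A variational inequality for a continuous map on a nonempty compact convex subset of $\mathbb R^d$ has a solution (Hartman and Stampacchia, 1966). Thus $\widehat\eta$ exists.

Below, constants depend only on $R$. Consider the information norms under $P$ or $P^\dagger$ at convex combinations of $\eta_0$ and elements of $\mathcal C$. They are all equivalent to $\|\cdot\|$, because $e^{-\pi}\le e^{-H}\le1$. Also, $B_z(\phi,\psi)$ is the conditional covariance of $N(\phi)$ with the score in direction $\psi$. Hence, at every parameter value,
$$
|B_z(\phi,\psi)|\le\|\phi\|_z\|\psi\|_z. \tag{17}
$$

Fix $\eta\in\mathcal C$ and put $\phi=\widehat\eta-\eta$. Integrate Lemma 1 along the segment from $\eta$ to $\widehat\eta$, and then use (7). This gives
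$$
e_a(h)^{1/2}\|\phi\|^2\lesssim(M^\dagger_{\widehat\eta}-M^\dagger_\eta)(\phi)
\le(\widehat M-M_{\eta_0})(\phi)+(M_{\eta_0}-M^\dagger_{\eta_0})(\phi)+(M^\dagger_{\eta_0}-M^\dagger_\eta)(\phi).
$$
We bound the three terms in turn.

- Expansion in an orthonormal basis of $\mathcal V$, modulo null functions, bounds the first by $\Xi\|\phi\|$, where $\mathrm E\,\Xi^2\le d/m$.
- The Cauchy–Schwarz inequality bounds the second by $\{\int(\varrho-1)^2dP\}^{1/2}\|\phi\|$.
- Inequality (17) bounds the third by a constant times $\|\eta-\eta_0\|\,\|\phi\|$.

Divide by $\|\phi\|$, use the triangle inequality, take second moments, and minimize over $\eta$. This shows that $\mathrm E\|\widehat\eta-\eta_0\|^2$ satisfies the asserted bound.

Finally, apply (17) to the indicator of cause $k$ and of $(0,t]$, and integrate along the segment from $\eta_0$ to $\widehat\eta$. This gives
$$
\sup_{k,t}|F_k^{\widehat\eta}(t\mid z)-F_k^{\eta_0}(t\mid z)|\lesssim\|\widehat\eta-\eta_0\|_z.
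$$
Squaring and integrating completes the proof. ∎
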